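\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}

\title{Nonparametric errors-in-variables models with dependent measurements:
beyond the logarithmic rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the data $y\in\R^n$ and $X\in\R^{n\times m}$ follow the model
\[
\E(y_i\mid \xi_i)=g(\xi_i),\qquad X=X_0+W,
\]
where $\xi_1,\dots,\xi_n$ are the independent rows of $X_0$, and the columns of
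$W$ are independent Gaussian vectors with covariance $B$. For i.i.d.\ errors, a
function $g$ of smoothness $s$ cannot be estimated faster than $(\log n)^{-s/2}$,
and the known analyses for dependent sequences return this same rate. We show
that dependence can change the rate, and we identify the functional of $B$ that
governs it. Assuming that the unknown law of the covariates is ordinary smooth,
we prove minimax upper and lower bounds for every $B$ with bounded diagonal. They
are expressed through one variational problem, and they determine the logarithm
of the required sample size up to a constant factor.

For stationary errors, the classical rate is optimal if and only if the
reciprocal of the spectral density is integrable. A zero of order $2p>1$ at the
origin gives the exact rate $\{(\log\log n)^{p-1/2}/(\log n)^{p}\}^{s}$. Errors
with a band-limited spectral density give $\exp(-\Theta(\sqrt{\log n}))$, and no
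nonzero spectral density gives more. The upper bounds extend to sparse regression
functions of very many covariates, where $B$ may be unknown and is learned from
the single observed matrix.
\end{abstract}

\section{Introduction}

Regression with mismeasured covariates has been studied for many decades in
epidemiology, econometrics and the physical sciences; see~\cite{CRSC06} and the
references therein. One of its basic results is negative. With i.i.d.\ Gaussian
measurement errors, the optimal rate for estimating a density or a regression
function of smoothness $s$ is $(\log n)^{-s/2}$~\cite{CH88,Fan91,FT93}. Accuracy
$\varepsilon$ thus requires $\exp(c\,\varepsilon^{-2/s})$ observations.

Rudelson and Zhou~\cite{RZ17} proposed a model in which signal and noise are
dependent along different axes of the data matrix: the true design has
independent rows, and the error matrix has independent columns with a common
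covariance $B$. They showed that sparse \emph{linear} regression tolerates such
errors. In this paper we ask what this dependence does when the regression
function is not linear. We observe $y\in\R^n$ and $X\in\R^{n\times m}$ with
\begin{equation}\label{eq:model}
\E(y_i\mid\xi_i)=g(\xi_i),\qquad X=X_0+W,\qquad W=B^{1/2}Z .
\end{equation}
Here $\xi_1,\dots,\xi_n$ are the rows of $X_0$, the pairs $(\xi_i,y_i)$ are
i.i.d., and $Z$ is an independent $n\times m$ matrix of i.i.d.\ $N(0,1)$ entries.
The matrix $B$ is positive semidefinite and may be singular.

For an example, let the covariate be the change of some quantity between
consecutive times, and let each level be read with an independent Gaussian error
$\epsilon_i$. The error in the covariate is $W_i=\epsilon_i-\epsilon_{i-1}$. This
sequence is Gaussian, stationary and $1$-dependent, so one might expect the rate
$(\log n)^{-s/2}$. We will see that the minimax rate is
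$(\sqrt{\log\log n}/\log n)^{s}$, which is nearly its square.

\subsection{The model and the method}

Take $m=1$ for the moment. Let $f$ be the density of $\xi_1$, and put
$\varphi(t)=\E e^{\iota t\xi_1}$ and $\psi(t)=\E y_1e^{\iota t\xi_1}$, where
$\iota=\sqrt{-1}$. These are the Fourier transforms of $f$ and $gf$. To reach
accuracy $T^{-s}$ one needs them at frequencies up to $T$. For any vector
$u\in\R^n$ with $u_i=T$,
\begin{equation}\label{eq:identity}
\E\, y_ie^{\iota u^TX}=\psi(T)\; e^{-u^TBu/2}\prod_{j\ne i}\varphi(u_j).
\end{equation}
We call $u$ a \emph{filter}. The deconvolution kernel estimator uses $u=Te_i$,
and so it pays for the full marginal variance of $W_i$. Other filters cancel part
of $W_i$ against the errors in other observations. In doing so they bring in the
true covariates of those observations, which act as additional noise.

The exchange can be favorable, because this additional noise is not Gaussian. If
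$\varphi$ decays polynomially, a coefficient of size $T$ attenuates the signal
in~\eqref{eq:identity} only by a power of $T$. This suggests the cost
\begin{equation}\label{eq:cost}
J(u)=u^TBu+\sum_{j=1}^n\log(1+u_j^2).
\end{equation}
Our estimator averages $y_ie^{\iota u^TX}$ over many filters of low cost. Our
lower bound shows that no procedure does substantially better.

\subsection{Our contributions}

Theorem~\ref{thm:main} bounds the minimax risk from both sides in terms of the
cheapest filters. It needs no stationarity, mixing, eigenvalue or effective rank
condition on $B$, and it also covers estimation of $f$. For every stationary
Gaussian error process, Theorem~\ref{thm:stat} gives the logarithm of the
required sample size up to constants. Corollary~\ref{cor:stat} then yields the
following rates, where $w\neq0$ is the spectral density.
\begin{center}
\renewcommand{\arraystretch}{1.25}
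\begin{tabular}{l|l}
\hline
Error process & Minimax risk\\ \hline
$\int 1/w<\infty$ & $\asymp(\log n)^{-s/2}$\\
$\int 1/w=\infty$ & $o((\log n)^{-s/2})$\\
$w(\theta)\asymp|\theta|^{2p}$, $p>1/2$ &
$\asymp\{(\log\log n)^{p-1/2}/(\log n)^p\}^s$\\
$w=0$ on an interval & $\exp(-\Theta(\sqrt{\log n}))$\\
any $w$ & $\ge\exp(-C\sqrt{\log n})$\\ \hline
\end{tabular}
\end{center}
For band-limited errors, the sample size for accuracy $\varepsilon$ therefore
drops from exponential to $\exp(\Theta(\log^2(1/\varepsilon)))$.
Theorem~\ref{thm:high} returns to the high-dimensional setting of~\cite{RZ17}.
There $g$ depends on a few unknown coordinates, $B$ is unknown, and the trace of
the signal covariance is given.

The main difficulty in the lower bound is that the noise which hides $\xi_i$ is
partly made of the other covariates. We write these as Gaussian mixtures and
prove a lower tail inequality for the resulting random conditional variance
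(Lemma~\ref{lem:tail}). In the upper bound, the cheapest filters may overlap so
much that their averages do not concentrate, and the unknown phases of the
products in~\eqref{eq:identity} may cancel. Lemmas~\ref{lem:decor}
and~\ref{lem:types} remove these two obstacles.

\subsection{Discussion}

Deconvolution for dependent sequences is treated in~\cite{Masry91,CDT08,Kulik08},
among others, with estimators that divide by the marginal characteristic function
of the error. Kulik~\cite{Kulik08} notes that his analysis also applies when the
dependence lies in the errors. For supersmooth errors he finds that even long
memory leaves the rate of the kernel estimator unchanged. Our results show when
this rate is optimal and when it is not.

For independent errors with different laws, Delaigle and Meister~\cite{DM07}
pool observations according to the sum of the squared moduli of the error
characteristic functions. Our quantity $\N_a(T)$ is a counterpart of that sum for
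dependent errors. Empirical Bayes methods under correlated Gaussian noise, with no
response variable, are studied in~\cite{SS18,HZ26}, and the effect of correlation
on sparse mean estimation in~\cite{KG23}. For linear errors-in-variables models,
prewhitening is examined in~\cite{QCC26}. We are not aware of an earlier minimax
theory for~\eqref{eq:model} with general $B$, or of the intermediate rates in the
table.

Several tools are borrowed. Recovering $\varphi$ and $\psi$ from ratios of joint
transforms goes back to Kotlarski~\cite{Kot67}, and is standard for repeated
measurements~\cite{LV98,Sch04}. That method already explains why polynomial rates
are possible when two observations share one error. Recovering a law from linear
forms in i.i.d.\ variables is considered in~\cite{Bel03}. High-frequency bumps are
the classical device for lower bounds~\cite{CH88,Fan91,FT93}. The choice of a
maximal conditioning event in Lemma~\ref{lem:tail} is modeled on the passage to
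spread families in the sunflower problem~\cite{ALWZ21}. The estimator $XX^T/m-I_n$
of $B$ is from~\cite{RZ17}, and adding noise to decouple it from the data is an
idea from adaptive data analysis~\cite{DFH15}.

\medskip\noindent{\bf Notation.}
We write $e_1,\dots,e_n$ for the canonical basis, $\|\cdot\|_2$ for the Euclidean
and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and
$\|S\|_{L_q}=(\E\|S\|_2^q)^{1/q}$. With $k=\lceil s\rceil-1$, the norm
$\|f\|_{C^s}$ is the sum of the supremum norms of the derivatives of order at most
$k$ and the H\"older constants of order $s-k$ of the $k$th derivatives. The
density of $N(0,vI_d)$ is $\gamma_v$. Positive constants $c,C$ may change from
line to line. Unless stated otherwise, they depend only on the parameters
$d,s,\alpha,M$ below. We assume $n\ge2$.

\section{Assumptions and preliminary results}\label{sec:assume}

Except in Theorem~\ref{thm:high}, the number of covariates is a fixed integer
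$m=d$. Let $f$ be the density of $\xi_1\in\R^d$, let $h=gf$, and put
$\varphi(t)=\E e^{\iota t^T\xi_1}$ and $\psi(t)=\E y_1e^{\iota t^T\xi_1}$. Fix
$s,\alpha>0$ and $M\ge1$.
\begin{enumerate}
\item[(A1)] $\E\xi_1=0$, and $\|\xi_1\|_{L_q}+\|y_1\|_{L_q}\le Mq^2$ for all $q\ge1$.
\item[(A2)] $|\varphi(t)|\ge M^{-1}(1+\|t\|_2)^{-\alpha}$ for all $t\in\R^d$.
\item[(A3)] $\|f\|_{C^s}\le M$, $\|h\|_{C^s}\le M$ and $f(0)\ge1/M$.
\item[(A4)] $\max_iB_{ii}\le M$.
\end{enumerate}
Assumption (A1) allows subexponential tails. Assumption (A2) is the ordinary
smoothness condition used for repeated measurements. It holds for gamma laws and
for convolutions of Laplace laws. The law of $\xi_1$ is unknown and need not be
symmetric. We write $\log\varphi$ for the continuous logarithm that vanishes at
$0$. The minimax risk is
\[
R(B)=\inf_{\hat g}\ \sup\ \E|\hat g-g(0)| ,
\]
where $g(0)=h(0)/f(0)$, the supremum is over laws of $(\xi_1,y_1)$ satisfying
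(A1)--(A3), and $\hat g$ may depend on $B$. Clearly $R(B)\le M^2$. For the lower
bounds on $R(B)$, and only for them, we assume throughout that
\begin{equation}\label{eq:standing}
\alpha>s+d>2\qquad\text{and}\qquad M\ge M_0(d,s,\alpha).
\end{equation}

\begin{definition}
For $T\ge2$, $a>0$ and $J$ as in~\eqref{eq:cost}, let
\[
\Lambda_i(T)=\min\{J(u):u\in\R^n,\ u_i=T\},\qquad
\N_a(T)=\sum_{i=1}^ne^{-a\Lambda_i(T)} .
\]
\end{definition}

One can think of $\N_a(T)$ as the effective number of observations at frequency
$T$. Note that $\Lambda_i(T)\ge\log(1+T^2)>1$.

\begin{lemma}\label{lem:basic}
For every $u\in\R^n$ and $\lambda\in\R$,
\begin{equation}\label{eq:basic}
u^T(I_n+B)u\le e^{J(u)},\qquad
\sum_j\min(u_j^2,1)\le\tfrac32J(u),\qquad
J(\lambda u)\le\max(1,\lambda^2)J(u).
\end{equation}
In particular, $\Lambda_i$ is nondecreasing. Moreover, if $\N_a(T)\ge Q>0$, there
is $\Lambda>1$ such that
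\begin{equation}\label{eq:level}
\#\{i:\Lambda_i(T)\le\Lambda\}\ge\tfrac12Qe^{a\Lambda/2}.
\end{equation}
\end{lemma}

\begin{proof}
The bounds~\eqref{eq:basic} follow from $\prod(1+x_j)\ge1+\sum x_j$ for $x_j\ge0$
and from the concavity of $\log(1+x)$. If~\eqref{eq:level} failed for all
$\Lambda\ge0$, then
$\N_a(T)=\int_0^\infty ae^{-a\Lambda}\#\{i:\Lambda_i(T)\le\Lambda\}\,d\Lambda<Q$.
The set in~\eqref{eq:level} is nonempty, so $\Lambda>1$.
\end{proof}

Sections~\ref{sec:main}--\ref{sec:high} contain the results. In
Section~\ref{sec:outline} we outline the argument and state the technical lemmas.
The theorems are proved in Sections~\ref{sec:proofmain}--\ref{sec:proofhigh}, and
the lemmas in the Appendix.

\section{Main results on the statistical error}\label{sec:main}

\begin{theorem}[Minimax bounds for an arbitrary error covariance]\label{thm:main}
There are constants $0<a_0\le1\le a_1$, depending only on $d,s,\alpha,M$, such
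that the following holds for every $n$, every $B\succeq0$ satisfying {\rm(A4)},
and every $T\ge2$.
\begin{enumerate}
\item[\rm(i)] If $\N_{a_0}(T)\le1$, then $R(B)\ge cT^{-s}$.
\item[\rm(ii)] If $\N_{a_1}(T)\ge1$, then $R(B)\le CT^{-s}$.
\end{enumerate}
Both statements also hold for the minimax risk of estimating $f(0)$.
\end{theorem}

The lower bound for $g(0)$ uses two laws with the same $f$. Knowledge of the
design density would therefore not remove it.

Let $\rho_{\min}(k,B)$ be the minimum of $u^TBu$ over unit vectors with at most
$k$ nonzero entries.

\begin{corollary}\label{cor:general}
Suppose {\rm(A4)} holds.
\begin{enumerate}
\item[\rm(i)] If $\|B\|_2\le M$ and $\rho_{\min}(\lceil C\log n\rceil,B)\ge\rho>0$,
then $R(B)\ge c(\rho/\log n)^{s/2}$.
\item[\rm(ii)] Let $0<\epsilon<1$. If $\rank B\le n^{1-\epsilon}$, or if there are
$n^\epsilon$ disjoint pairs of rows of $W$ that are almost surely equal, then
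$R(B)\le Cn^{-c\epsilon}$.
\end{enumerate}
\end{corollary}

\subsection{Discussions}

\begin{enumerate}
\item The two parts of Theorem~\ref{thm:main} differ only in the constant $a$. To
see what this means, repeat the experiment $k$ times independently, which
multiplies $\N_a$ by $k$. Put $N_*=n/\N_{a_0}(T)$. By Jensen's inequality,
$\N_{a_1}(T)\ge nN_*^{-a_1/a_0}$. So the risk is at least $cT^{-s}$ if $kn\le N_*$,
and at most $CT^{-s}$ if $kn\ge N_*^{a_1/a_0}$. The sample size is thus determined
up to a fixed power. This fixes logarithmic rates up to constant factors. It does
not fix the exponent of a polynomial rate.

\item For $B=\sigma^2I_n$ we have $\Lambda_i(T)=\sigma^2T^2+\log(1+T^2)$, and we
recover $(\log n)^{-s/2}$. Assumption (A2) by itself gives no improvement.

\item By Corollary~\ref{cor:general}(i), even a singular $B$ is as hard as
independent noise if its norm is bounded and its sparse eigenvalues of order
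$\log n$ are bounded below. For bounded $\|B\|_2$, a gain requires \emph{sparse}
approximate linear relations among the errors.
\end{enumerate}

\section{Improved bounds when the errors can be interpolated}\label{sec:stat}

Suppose now that $B_{jk}=\int_{-\pi}^{\pi}e^{\iota(j-k)\theta}d\mu(\theta)$ for a
symmetric measure $\mu$ of mass at most $M$. Let $w$ be the density of the
absolutely continuous part of $\mu$ with respect to $d\theta/2\pi$, and write
$R_n=R(B)$. For a finitely supported real sequence $(u_j)_{j\in\mathbb Z}$, put
$\hat u(\theta)=\sum u_je^{\iota j\theta}$ and
$J(u)=\int|\hat u|^2d\mu+\sum\log(1+u_j^2)$. Define
\[
\Lambda^*(T)=\min\{J(u)+\log(2L+1):\ L=0,1,\dots,\ \
\operatorname{supp}u\subset[-L,L],\ u_0=T\}.
\]

\begin{theorem}\label{thm:stat}
For every such $\mu$, every $n$ and every $T\ge2$,
\[
\log n\le c\Lambda^*(T)\ \Longrightarrow\ R_n\ge cT^{-s},\qquad
\log n\ge C\Lambda^*(T)\ \Longrightarrow\ R_n\le CT^{-s}.
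\]
\end{theorem}

\begin{corollary}\label{cor:stat}
Fix $\mu$ and let $n\to\infty$. In {\rm(ii)--(iv)} the constants may depend on $\mu$.
\begin{enumerate}
\item[\rm(i)] Let $\sigma_*^2=(\frac1{2\pi}\int w^{-1}d\theta)^{-1}\ge0$. Then
\[
c\sigma_*^s\le\liminf\,(\log n)^{s/2}R_n\le\limsup\,(\log n)^{s/2}R_n\le C\sigma_*^s .
\]
In particular, $R_n\asymp(\log n)^{-s/2}$ if and only if $1/w$ is integrable.
\item[\rm(ii)] If $\mu$ is absolutely continuous and $w(\theta)\asymp|\theta|^{2p}$
on $[-\pi,\pi]$, where $p>1/2$, then
\[
R_n\asymp\left(\frac{(\log\log n)^{p-1/2}}{(\log n)^p}\right)^{s}.
\]
\item[\rm(iii)] If $\mu$ vanishes on an open interval, then
$R_n\le\exp(-c\sqrt{\log n})$.
\item[\rm(iv)] If $w>0$ on a set of positive measure, then
$R_n\ge\exp(-C\sqrt{\log n})$.
\end{enumerate}
\end{corollary}

The number $\sigma_*^2$ is the variance of one error given all the others. Part
(i) says that it replaces the marginal variance in the classical theory. Part
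(ii) covers white noise differenced $p$ times, and $p=1$ is the example in the
Introduction.

Some assumption like (A2) is needed for these gains. The next result shows that
the gain in (ii) disappears for Gaussian covariates.

\begin{proposition}\label{prop:gauss}
Let $d=1$, $\xi_1\sim N(0,1)$ and $y_i=g(\xi_i)+\epsilon_i$ with independent
standard normal $\epsilon_i$. If $\int\log w>-\infty$, then for $n\ge3$ the minimax
risk for $g(0)$ over $\|g\|_{C^s}\le1$ is at least $c(\mu,s)(\log n)^{-s/2}$.
\end{proposition}

\section{Many covariates and an unknown error covariance}\label{sec:high}

Now let $m\ge2d$. Suppose that $g$ depends only on the coordinates in an unknown
set $S_*$ of size $d$. For every $S\subset\{1,\dots,m\}$ with $d\le|S|\le2d$, we
assume that $((\xi_1)_S,y_1)$ satisfies (A1)--(A3) in dimension $|S|$. Let
$A=\E\xi_1\xi_1^T$. To learn $B$ we use the following normalization.
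\begin{enumerate}
\item[(A5)] $\tr A=m$ and $\operatorname{Var}(\|\xi_1\|_2^2)+\|A\|_F^2\le Mm$.
\end{enumerate}
The trace condition is that of~\cite{RZ17}. The second condition holds for the
designs of that paper when $\|A\|_2$ is bounded.

\begin{theorem}\label{thm:high}
Suppose {\rm(A4)} holds. Let $q=(2d+1)\log m$, and let $T\ge2$ satisfy
$\N_{a_2}(T)\ge q^{80}$, where $a_2$ is a suitable constant.
\begin{enumerate}
\item[\rm(i)] If $B$ is known, there is an estimator with $|\hat g-g(0)|\le CT^{-s}$
with probability at least $1-1/m$.
\item[\rm(ii)] If {\rm(A5)} holds and $m\ge n^4$, a randomized estimator that uses
neither $B$ nor $T$ satisfies the same bound with probability at least
$1-Cn^{-1/4}$.
\end{enumerate}
\end{theorem}

For stationary errors, $\log n\ge C\Lambda^*(T)$ implies $\N_{a_2}(T)\ge\sqrt n$;
see~\eqref{eq:sqrtn}. Hence, if $4\log n\le\log m\le n^{1/200}$, one estimator
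attains all the upper bounds of Corollary~\ref{cor:stat} with high probability. It
uses no replicates and does not know that the errors are stationary.

\section{Proof of theorems}\label{sec:outline}

\subsection{Outline for the lower bound}

We take covariates that are Gaussian given latent means and variances $\omega_j$,
and we change the law of one row at a time. When the latent variables of the other
rows are revealed, row $i$ is hidden by Gaussian noise of variance $F_i/T^2$, where
\begin{equation}\label{eq:F}
F_i=\min_{u:\,u_i=T}\Big\{u^TBu+\sum_{j\ne i}\omega_ju_j^2\Big\}.
\end{equation}
The minimizer adapts to the locations of the small $\omega_j$, and there are too
many possible locations for a union bound. The next lemma shows that this
adaptivity gains only a constant factor over the best nonrandom filter.

\begin{lemma}[Lower tail of the conditional variance]\label{lem:tail}
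Let $\beta>1$, and let $\omega_j>0$ be independent with
$\PP(\omega_j\le x)\le(2x)^\beta$ for all $x>0$. There is $a_0=a_0(\beta)\in(0,1]$
such that, for every $B\succeq0$ and $T\ge2$,
\[
\E e^{-F_i/4}\le(1+T^2)\,e^{-a_0\Lambda_i(T)} .
\]
\end{lemma}

\subsection{Outline for the upper bound}

The first lemma turns any family of cheap filters into one whose Gram matrix is
bounded independently of the size of the family.

\begin{lemma}[Decorrelation]\label{lem:decor}
Let $B\succeq0$ and $T\ge2$. Suppose $\Lambda_i(T)\le\Lambda$ for $N\ge1$ indices
$i$. For at least $N/2$ of them there are vectors $v^i\in\R^n$, forming the columns
of a matrix $V$, such that
\[
v^i_i=T,\qquad J(v^i)\le640\Lambda,\qquad \|V^T(I_n+B)V\|_2\le4e^{51\Lambda}.
\]
\end{lemma}

The second lemma lets us align the phases in~\eqref{eq:identity} without knowing
$\varphi$.

\begin{lemma}[Alignment]\label{lem:types}
Let $\Lambda\ge1$. The set $\{v\in\R^n:\sum_j\log(1+v_j^2)\le\Lambda\}$ has a
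partition into at most $e^{C\Lambda}$ classes with the following property. For
every law satisfying {\rm(A1)} and {\rm(A2)}, every $z\in\R^d$ with $\|z\|_2\le1$,
and all $v,v'$ in one class,
\[
\prod_j|\varphi(v_jz)|\ge e^{-C\Lambda},\qquad
\Big|\sum_j\log\varphi(v_jz)-\sum_j\log\varphi(v'_jz)\Big|\le1 .
\]
\end{lemma}

The third lemma controls the stochastic error.

\begin{lemma}[Concentration]\label{lem:conc}
Let $\eta_1,\dots,\eta_n\in\R^k$ be independent, with $\|\eta_j\|_{L_q}\le C_0q^2$
for all $q\ge1$, and let $\eta\in\R^{nk}$ be their concatenation. Let $K$ be a real
$N\times nk$ matrix and $S=N^{-1}\sum_ic_ie^{\iota(K\eta)_i}$, where $|c_i|\le1$.
For $q\ge2$,
\[
\|S-\E S\|_{L_q}\le C(k,C_0)\,q^5\big(\|K\|_2\|K\|_F/N\big)^{1/2}.
\]
\end{lemma}

Together they give the following result, in which $B$ may be replaced by an
approximation $\tilde B$. We write $\Lambda_i(T;\tilde B)$ for $\Lambda_i(T)$
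computed with $\tilde B$.

\begin{theorem}\label{thm:oracle}
Suppose {\rm(A1)--(A4)} hold, and let $C_*$ be any sufficiently large constant.
Let $T\ge2$, $q\ge2$, and let $\tilde B\succeq0$ be nonrandom. Suppose that
\begin{equation}\label{eq:admissible}
\#\{i:\Lambda_i(T;\tilde B)\le\Lambda\}\ge q^{80}e^{C_*\Lambda}
\end{equation}
and $\|\tilde B-B\|_2\le e^{-C_*\Lambda}$. There are estimators
$\hat f,\hat h,\hat g$, constructed from $(X,y,\tilde B,T,\Lambda)$, with
\[
\Big\|\,\|\hat f-f\|_\infty+\|\hat h-h\|_\infty+|\hat g-g(0)|\,\Big\|_{L_q}\le CT^{-s}.
\]
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

For (ii), apply~\eqref{eq:level} with $Q=1$ and $a=a_1=2C_*+120$. This
gives~\eqref{eq:admissible} with $q=2$ and $\tilde B=B$, and
Theorem~\ref{thm:oracle} applies. We now prove (i).

\medskip\noindent{\bf A band-limited bump.}
Let $\chi_0(x)=\prod_{j\ge1}\operatorname{sinc}(x/(2j^2))$, where
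$\operatorname{sinc}x=x^{-1}\sin x$. This is the characteristic function of a
symmetric law on $[-1,1]$. The factors with $j\le\sqrt{|x|}/2$ have modulus at most
$1/2$, so $|\chi_0(x)|\le Ce^{-c\sqrt{|x|}}$. Put
$H(x)=c\cos(2x_1)\prod_{k\le d}\chi_0(x_k)$, with $c>0$ chosen so that $\int|H|=1$.
The function $H$ is even. Its Fourier transform is smooth, nonnegative, compactly
supported, and zero for $|t_1|<1$. Hence $\int H=0$ and $(H*\gamma_1)(0)>0$.

The derivatives of order at most $d$ of the Fourier transform of $H*\gamma_v$ are
bounded by $C(1+v)^de^{-v/2}$. By the Cauchy--Schwarz inequality and Plancherel's
theorem,
\begin{equation}\label{eq:Hsmooth}
\int|H*\gamma_v|\le Ce^{-v/4},\qquad v>0 .
\end{equation}

\noindent{\bf Two hypotheses.}
Let $\nu_\pm=\frac12\delta_0+\frac12(|H|\pm H)\,dx$. These are symmetric probability
measures with nonnegative characteristic functions. Let $\epsilon=c_0T^{-s-d}$,
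where $c_0\le1/2$ is chosen below. Define $f_\pm$ as the density of
$\zeta+\sqrt\omega\,Z'$, where $Z'\sim N(0,I_d)$ is independent of $(\zeta,\omega)$,
and
\begin{itemize}
\item with probability $1-\epsilon$, $\zeta=0$ and $\omega$ has distribution
function $x^{\alpha/2}$ on $(0,1]$;
\item with probability $\epsilon$, $T\zeta\sim\nu_\pm$ and $\omega=T^{-2}$.
\end{itemize}
Then
\begin{equation}\label{eq:diff}
f_+(x)-f_-(x)=\epsilon T^d(H*\gamma_1)(Tx),\qquad f_+(0)-f_-(0)=c\,c_0T^{-s}.
\end{equation}
Both densities are even and have $L_q$ moments at most $Cq^2$. Their characteristic
functions are at least $\frac12e^{-1/2}(1+\|t\|_2)^{-\alpha}$, as one sees by
keeping only $\omega\le(1+\|t\|_2)^{-2}$ in the first component. Since
$\|\gamma_\omega\|_{C^s}\le C\omega^{-(s+d)/2}$ and $\alpha>s+d$, we have
$\|f_\pm\|_{C^s}\le C$. Also $f_\pm(0)\ge\frac12(2\pi)^{-d/2}$. Finally, with
$\beta=(s+d)/2>1$ and $x\le1$,
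\[
\PP(\omega\le x)\le x^{\alpha/2}+\epsilon\,1\{x\ge T^{-2}\}\le2x^\beta\le(2x)^\beta .
\]

For regression, let $y_1$ be a uniform sign. Given $y_1$, let $\xi_1$ have density
$f_{y_1}$ under $P_+$ and $f_{-y_1}$ under $P_-$. Then $f=(f_++f_-)/2$ and
$h=\pm(f_+-f_-)/2$. For density estimation, let $y_1=0$ and $\xi_1\sim f_\pm$ under
$P_\pm$. In both cases (A1)--(A3) hold for $M\ge M_0$. By~\eqref{eq:diff}, the two
values of the target differ by at least $c\,c_0T^{-s}$.

\medskip\noindent{\bf Total variation.}
Change the laws of the pairs $(\xi_j,y_j)$ from $P_-$ to $P_+$ one at a time. At
step $i$, reveal $y$ and $(\zeta_j,\omega_j)_{j\ne i}$. These have the same law
before and after the step. Conditionally on them, $X$ is a known shift of
$e_i\xi_i^T+W'$. Here $W'$ is independent of $\xi_i$ and has independent
$N(0,B+\Omega)$ columns, with $\Omega=\sum_{j\ne i}\omega_je_je_j^T$.

By~\eqref{eq:F}, $B+\Omega\succeq\sigma^2e_ie_i^T$ for $\sigma^2=F_i/T^2$. So $X$
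can be generated from $\xi_i+N(0,\sigma^2I_d)$ and independent noise.
By~\eqref{eq:diff} and~\eqref{eq:Hsmooth}, the conditional total variation
distance is at most
\[
\tfrac12\epsilon\int|H*\gamma_{1+F_i}|\le C\epsilon e^{-F_i/4}.
\]
Take expectations, apply Lemma~\ref{lem:tail}, and sum over $i$. The distance
between the two laws of $(X,y)$ is at most
$C\epsilon(1+T^2)\N_{a_0}(T)\le Cc_0$. We choose $c_0$ so that this is at most
$1/2$. Le Cam's two-point inequality gives (i). \qed

\subsection{Proof of Corollary~\ref{cor:general}}

For (i), let $k=\lceil C\log n\rceil$ and $u_i=T$. Write $u=u'+u''$, where $u'$
keeps the entries of modulus greater than $1$. If $u'$ has more than $k$ nonzero
entries, then $J(u)\ge k\log2$. Otherwise, by~\eqref{eq:basic},
\[
\rho T^2\le u'^TBu'\le2u^TBu+2M\|u''\|_2^2\le CJ(u).
\]
Thus $\N_{a_0}(T)\le1$ for $T^2=C(\log n)/\rho$.

For (ii), we may assume that $n^\epsilon$ is large. If rows $i$ and $j$ of $W$
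agree, the filter $T(e_i-e_j)$ has cost $2\log(1+T^2)$. In the low rank case, let
$P$ project onto the range of $B$. At least half of the indices have
$P_{ii}\le2n^{-\epsilon}$. For these, $T(e_i-Pe_i)/(1-P_{ii})$ has cost at most
$\log(1+T^2)+4T^2n^{-\epsilon}$. In both cases $\N_{a_1}(n^{c\epsilon})\ge1$. \qed

\section{Proof of Theorem~\ref{thm:oracle}}\label{sec:prooforacle}

In this proof the constants $C$ do not depend on $C_*$. Since
$\Lambda\ge\log(1+T^2)>1$, constants and fixed powers of $T$ are bounded by
$e^{C\Lambda}$. Put $\delta=\|\tilde B-B\|_2$, and assume $C_*\ge51$.

\medskip\noindent{\bf The filters.}
Apply Lemma~\ref{lem:decor} to $\tilde B$. Then apply Lemma~\ref{lem:types} with
$640\Lambda$, and keep the class that contains the most filters. We get vectors
$v^i$, $i\in\I$, with $N:=|\I|\ge q^{80}e^{(C_*-C)\Lambda}$. Since
$\delta\|V\|_2^2\le4$, they satisfy, for the true $B$,
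\begin{equation}\label{eq:filters}
v^i_i=T,\qquad J(v^i)\le C\Lambda,\qquad\|V^T(I_n+B)V\|_2\le e^{C\Lambda}.
\end{equation}
Consider the principal submatrix of $\tilde B$ indexed by $\I$. Let $P$ project onto
the span of its eigenvectors with eigenvalues above $\sqrt N$, viewed as vectors in
$\R^n$. By (A4), $\rank P\le C\sqrt N$. Put $r^i=e_i-Pe_i$ for $i\in\I$. Then
\begin{equation}\label{eq:rgram}
(r^i)^T(I_n+B)r^i\le C,\qquad
\big\|\big((r^i)^T(I_n+B)r^k\big)_{i,k\in\I}\big\|_2\le2+\sqrt N .
\end{equation}

\noindent{\bf Three statistics and their means.}
For $\|t\|_2\le T$, let $E_i(t)=\exp(\iota(v^i)^TXt/T)$ and
\begin{gather*}
D(t)=\frac1N\sum_{i\in\I}E_i(t),\qquad Y(t)=\frac1N\sum_{i\in\I}y_iE_i(t),\\
G(t)=\frac1N\sum_{i\in\I}\Big(\iota X^Tr^i+\big((r^i)^T\tilde Bv^i\big)\frac tT\Big)E_i(t).
\end{gather*}
By independence,
\[
\Phi_i(t):=\E E_i(t)=\exp\Big(-\frac{\|t\|_2^2}{2T^2}(v^i)^TBv^i\Big)
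\prod_j\varphi(v^i_jt/T).
\]
By Lemma~\ref{lem:types} and~\eqref{eq:filters}, these numbers have modulus at least
$e^{-C\Lambda}$, and their arguments differ by at most $1$. Thus their average
$\Phi(t)=\E D(t)$ satisfies
\begin{equation}\label{eq:Phi}
|\Phi(t)|\ge2\kappa,\qquad\kappa:=e^{-C_1\Lambda},
\end{equation}
for a constant $C_1$.

Since $v^i_i=T$, we have $\E y_iE_i=\Phi_i\psi/\varphi$ and
$\E\,\iota\xi_iE_i=\Phi_i\nabla\log\varphi$. Gaussian integration by parts gives
$\E\,\iota W^Tr^iE_i=-((r^i)^TBv^i)(t/T)\Phi_i$. Now
$X^Tr^i=\xi_i-X_0^TPe_i+W^Tr^i$. The rows of $X_0$ are independent and centered, so
\[
\frac1N\sum_{i\in\I}\E\|X_0^TPe_i\|_2\le
\Big(\frac{\rank P}{N}\,\E\|\xi_1\|_2^2\Big)^{1/2}\le CN^{-1/4}.
\]
Therefore
\begin{equation}\label{eq:means}
\E Y=\Phi\,\psi/\varphi,\qquad
\|\E G-\Phi\nabla\log\varphi\|_2\le CN^{-1/4}+e^{C\Lambda}\delta .
\end{equation}

\noindent{\bf Stochastic error terms.}
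Fix $t$. Let $\eta_j=(\xi_j,y_j,z_j)$, where $z_j$ is row $j$ of $Z$. Then
$E_i=e^{\iota(K\eta)_i}$ for a matrix $K$ with
$KK^T=T^{-2}\|t\|_2^2V^T(I_n+B)V$. So $\|K\|_2\le e^{C\Lambda}$ and
$\|K\|_F\le e^{C\Lambda}\sqrt N$. Also $|(r^i)^T\tilde Bv^i|\le C\sqrt\Lambda$.
Lemma~\ref{lem:conc} bounds the centered $L_q$ norms of $D$ and of the second part
of $G$ by $e^{C\Lambda}q^5N^{-1/4}$.

The remaining terms have the form $N^{-1}\sum b_iE_i$, where $b_i$ is $y_i$ or a
coordinate of $X^Tr^i$. In both cases $b=K'\eta$, where by~\eqref{eq:rgram} the rows
of $K'$ have norm at most $C$ and $\|K'\|_2\le2N^{1/4}$. Inequality~\eqref{eq:bblm}
below and Minkowski's inequality give $\|b_i\|_{L_{2q}}\le Cq^{5/2}$. For
$\epsilon=N^{-1/8}$,
\[
\Big|b_iE_i-\frac{e^{\iota((K+\epsilon K')\eta)_i}-e^{\iota(K\eta)_i}}{\iota\epsilon}\Big|
\le\frac{\epsilon b_i^2}2 .
\]
The matrix $K+\epsilon K'$ has operator norm at most $e^{C\Lambda}N^{1/8}$ and
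Frobenius norm at most $e^{C\Lambda}\sqrt N$. By Lemma~\ref{lem:conc}, the centered
$L_q$ norm of $N^{-1}\sum b_iE_i$ is at most
$e^{C\Lambda}q^5(\epsilon^{-1}N^{-3/16}+\epsilon)$. With~\eqref{eq:means}, we obtain
\begin{equation}\label{eq:three}
\|D-\Phi\|_{L_q}+\|Y-\Phi\psi/\varphi\|_{L_q}+\|G-\Phi\nabla\log\varphi\|_{L_q}
\le e^{C\Lambda}\Delta,\qquad\Delta:=q^5N^{-1/16}+\delta .
\end{equation}

\noindent{\bf The estimators.}
Let $D^-=1/D$ if $|D|\ge\kappa$, and $D^-=0$ otherwise. In the second case
$|D-\Phi|\ge\kappa$ by~\eqref{eq:Phi}. So in both cases, for all complex $S$ and $x$,
\[
|SD^--x|\le\kappa^{-1}\big(|S-\Phi x|+|x|\,|D-\Phi|\big).
\]
By (A1) and (A2), $|\psi/\varphi|$ and $\|\nabla\log\varphi\|_2$ are at most
$CT^\alpha$. Hence $YD^-$ and $GD^-$ estimate $\psi/\varphi$ and $\nabla\log\varphi$
with $L_q$ error at most $e^{C\Lambda}\Delta$, at each $t$ with $\|t\|_2\le T$. Define
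\[
\hat\ell(t)=\int_0^1t^TG(xt)D^-(xt)\,dx,\qquad
\hat\varphi=\exp\big(\min(\operatorname{Re}\hat\ell,0)+\iota\operatorname{Im}\hat\ell\big),
\qquad\hat\psi=\hat\varphi\,YD^- .
\]
The exponential is $1$-Lipschitz on the left half-plane, so
$|\hat\varphi-\varphi|\le|\hat\ell-\log\varphi|$. Also $|\hat\varphi|\le1$. By
Minkowski's inequality, $\hat\varphi(t)$ and $\hat\psi(t)$ have $L_q$ error at most
$e^{C\Lambda}\Delta$.

Fix a smooth, real, even function $\chi$ that is supported in the unit ball and
equals $1$ near $0$. Let
\[
\hat f(x)=\operatorname{Re}\,(2\pi)^{-d}\int e^{-\iota t^Tx}\chi(t/T)\hat\varphi(t)\,dt ,
\]
and define $\hat h$ in the same way from $\hat\psi$. The inverse Fourier transform
of $\chi$ is a Schwartz function with integral $1$ and vanishing moments. By (A3),
the smoothing bias is at most $CT^{-s}$, uniformly in $x$. By Minkowski's
inequality, the supremum of the remaining error has $L_q$ norm at most
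\[
CT^de^{C\Lambda}\Delta\le e^{(C-C_*/16)\Lambda}\le T^{-s}
\]
if $C_*$ is large. Finally put $\hat g=\hat h(0)/\max(\hat f(0),1/M)$. Then
$|\hat g-g(0)|\le M\|\hat h-h\|_\infty+M^3\|\hat f-f\|_\infty$. \qed

\section{Proof of Theorem~\ref{thm:stat}}\label{sec:proofstat}

A filter in $\R^n$ with $u_i=T$ can be shifted to a sequence supported in
$[-n+1,n-1]$ with $u_0=T$. Thus $\Lambda_i(T)\ge\Lambda^*(T)-2\log n$. If
$\log n\le a_0\Lambda^*(T)/3$, then $a_0\Lambda_i(T)\ge\log n$ for all $i$, and
$\N_{a_0}(T)\le1$.

Conversely, let $(u,L)$ attain $\Lambda^*(T)$, and suppose
$\log n\ge2(a+1)\Lambda^*(T)$. Then $2L\le e^{\Lambda^*(T)}\le n/2$. At least $n/2$
shifts of $u$ are supported in $\{1,\dots,n\}$, so
\begin{equation}\label{eq:sqrtn}
\N_a(T)\ge\tfrac12ne^{-a\Lambda^*(T)}\ge\sqrt n .
\end{equation}
Both claims now follow from Theorem~\ref{thm:main}. \qed

\subsection{Proof of Corollary~\ref{cor:stat}}

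By Theorem~\ref{thm:stat}, it suffices to estimate $\Lambda^*(T)$ for large $T$.

\medskip\noindent{\bf Part (i).}
Kolmogorov's theorem~\cite[Chapter VII]{Koo98} states that $\sigma_*^2$ is the
infimum of $\int|\hat u|^2d\mu$ over finitely supported $u$ with $u_0=1$. Hence
$\Lambda^*(T)\ge\sigma_*^2T^2$. For a fixed $u$ we have
$J(Tu)=T^2\int|\hat u|^2d\mu+O(\log T)$. Therefore $\Lambda^*(T)/T^2\to\sigma_*^2$.

\medskip\noindent{\bf Part (ii).}
We show that
\begin{equation}\label{eq:Lp}
\Lambda^*(T)\asymp T^{1/p}(\log T)^{1-1/(2p)} .
\end{equation}
The right side is of order $\log n$ when
$T\asymp(\log n)^p/(\log\log n)^{p-1/2}$, which gives the claim.

For the upper bound take $u_j=T\chi(j/L)$, where $\chi$ is smooth, supported in
$[-1,1]$, and $\chi(0)=1$. Summation by parts gives
$|\hat u(\theta)|\le C_kTL(1+L|\theta|)^{-k}$ on $[-\pi,\pi]$ for every $k$. So
$J(u)\le C(T^2L^{1-2p}+L\log T)$, and we take $L=\lceil(T^2/\log T)^{1/(2p)}\rceil$.

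For the lower bound let $u_0=T\ge16$ and $J=J(u)$. The number $k$ of entries with
$|u_j|>\sqrt T$ satisfies
\begin{equation}\label{eq:k}
1\le k\le J/\log T .
\end{equation}
For real $x$, put
$b(x)=\frac1{2\pi}\int_{|\theta|\le1/(2k)}\hat u(\theta)e^{-\iota x\theta}d\theta$. By
the Cauchy--Schwarz inequality,
\[
r:=\sup_j|u_j-b(j)|\le
C\sqrt J\Big(\int_{|\theta|>1/(2k)}|\theta|^{-2p}d\theta\Big)^{1/2}
\le C\sqrt J\,k^{p-1/2}.
\]
Bernstein's inequality gives $\|b'\|_\infty\le\|b\|_\infty/(2k)$. Thus
$|b|\ge\|b\|_\infty/2$ on a closed interval of length $2k$. This interval contains at
least $k+1$ integers, and at one of them $|u_j|\le\sqrt T$. Hence
$\|b\|_\infty\le2\sqrt T+2r$, and $T=u_0\le2\sqrt T+3r$. It follows that $r\ge T/6$.
By~\eqref{eq:k}, $T^2\le CJ^{2p}(\log T)^{1-2p}$. This proves~\eqref{eq:Lp}.

\medskip\noindent{\bf Part (iii).}
By the Weierstrass theorem, there is a real cosine polynomial $Q$ with
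$\|Q\|_\infty=1$ and $|Q|\le1/2$ on the support of $\mu$. The polynomial $Q^k$ has
degree at most $Ck$ and supremum $1$. Its largest coefficient therefore has modulus
at least $c/k$. Shift this coefficient to position $0$, and rescale so that it
equals $T$. The resulting filter gives
\[
\Lambda^*(T)\le CT^2k^24^{-k}+Ck\log T .
\]
With $k=\lceil2\log T\rceil$ we get $\Lambda^*(T)\le C\log^2T$.

\medskip\noindent{\bf Part (iv).}
We use Nazarov's inequality~\cite{Naz94}: if a trigonometric polynomial $Q$ has $k$
nonzero coefficients $c_j$, at arbitrary integer frequencies, and
$E\subset[-\pi,\pi]$ has measure $|E|>0$, then
$\sum|c_j|\le(C/|E|)^{k-1}\sup_E|Q|$, with $C$ absolute.

Fix a set $E$ of positive measure on which $w\ge c$. Let $u_0=T$ and $J=J(u)$.
Write $u=u'+u''$, where $u'$ keeps the $k$ entries of modulus greater than
$\sqrt T$. Then~\eqref{eq:k} holds and $\|u''\|_2^2\le TJ$. So
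$\int_E|\widehat{u'}|^2\le CTJ$, and $|\widehat{u'}|\le C\sqrt{TJ}$ on a subset of $E$
of measure $|E|/2$. Nazarov's inequality gives $T\le C^k\sqrt{TJ}$. Thus either
$J\ge\sqrt T$ or $k\ge c\log T$. By~\eqref{eq:k}, $J\ge c\log^2T$ in both cases. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}

The argument is the Gram--Schmidt bound for smoothing a lattice;
compare~\cite{GPV08}. Extend $\xi$ and $X$ to $\mathbb Z$. The stationary sequence
$\xi_i-\E(\xi_i\mid X_j,j\in\mathbb Z)$ has spectral density $w/(1+w)$. By Szeg\H{o}'s
theorem~\cite[Chapter VII]{Koo98}, its one-step prediction variance is
$\sigma^2=\exp(\frac1{2\pi}\int\log\frac w{1+w})>0$. Hence, given
$X_1,\dots,X_n$ and $\xi_1,\dots,\xi_{i-1}$, the variable $\xi_i$ is Gaussian with
variance at least $\sigma^2$.

Take $T^2=6\sigma^{-2}\log n$. The conditional law of $T\xi_i$ modulo $2\pi$ is within
$\sum_{k\ge1}e^{-k^2\sigma^2T^2/2}\le2n^{-3}$ of uniform in total variation. So, up to
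an error $2n^{-2}$, these $n$ phases are i.i.d.\ uniform and independent of $X$. For
such phases, the functions $g=\pm cT^{-s}\cos(Tx)$ give the same law of $(X,y)$. The
true laws are therefore within $4n^{-2}<1/2$, and the two-point inequality
applies. \qed

\section{Proof of Theorem~\ref{thm:high}}\label{sec:proofhigh}

Choose $C_*$ so that Theorem~\ref{thm:oracle} holds in dimensions $d,\dots,2d$, and
let $a_2=20C_*$. Apply~\eqref{eq:level} with $Q=q^{80}$. Since the left side is at
most $n$, we get $\Lambda$ with
\begin{equation}\label{eq:highlevel}
\#\{i:\Lambda_i(T)\le\Lambda\}\ge q^{80}e^{2C_*\Lambda},\qquad
1<\Lambda\le\frac{\log n}{10C_*}.
\end{equation}

\noindent{\bf Part (i).}
For $d\le|S|\le2d$, let $g_S$ be the value at $0$ of the regression of $y_1$ on
$(\xi_1)_S$. Then $g_S=g(0)$ whenever $S\supset S_*$. Let $\hat g_S$ be the estimator
of Theorem~\ref{thm:oracle} computed from the columns in $S$. By Markov's
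inequality, $|\hat g_S-g_S|\le\epsilon:=eCT^{-s}$ except with probability $e^{-q}$.
There are at most $m^{2d}$ sets. So all these bounds hold with probability at least
$1-1/m$.

Among sets of size $d$, let $\hat S$ minimize
$\max_{|S'|=d}|\hat g_{S\cup S'}-\hat g_S|$, and put $\hat g=\hat g_{\hat S}$. The
criterion is at most $2\epsilon$ at $S=S_*$. Hence
\[
|\hat g-g(0)|\le|\hat g_{\hat S}-\hat g_{\hat S\cup S_*}|+|\hat g_{\hat S\cup S_*}-g(0)|
\le3\epsilon .
\]

\noindent{\bf Part (ii).}
We may assume that $n$ is large. Let $\hat B=XX^T/m-I_n$, so that
\[
\hat B-B=\big(X_0X_0^T/m-I_n\big)+\big(X_0W^T+WX_0^T\big)/m+\big(WW^T/m-B\big).
\]
By (A4) and (A5), each entry of each term has second moment at most $C/m$. Thus
$\E\|\hat B-B\|_F\le Cn/\sqrt m$.

Let $\Xi$ be an independent symmetric matrix with independent $N(0,n^{-3/2})$
entries on and above the diagonal. Let $\tilde B$ be the positive part of
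$\hat B+\Xi$. Choose the largest integer $T'\ge2$ for which~\eqref{eq:admissible}
holds with some $\Lambda'\le(\log n)/(5C_*)$. Run the procedure of part (i) with
$(\tilde B,T',\Lambda')$. If there is no such $T'$, output $0$.

Given the data, the total variation distance between the laws of $\hat B+\Xi$ and
$B+\Xi$ is at most $n^{3/4}\|\hat B-B\|_F$. Its expectation is at most $Cn^{-1/4}$. At
this cost in probability, we may take $\tilde B$ to be the positive part of $B+\Xi$,
which is independent of the data. Then
\[
\|\tilde B-B\|_2\le2\|\Xi\|_2\le Cn^{-1/4}\le n^{-1/5}
\]
with probability at least $1-2e^{-n}$. Condition on such a $\Xi$.

By~\eqref{eq:basic}, a filter of cost at most $\Lambda$ for $B$ has cost at most
$\Lambda+n^{-1/5}e^\Lambda\le2\Lambda$ for $\tilde B$. So~\eqref{eq:highlevel} shows that
$T'\ge\lfloor T\rfloor$. Also $\|\tilde B-B\|_2\le e^{-C_*\Lambda'}$.
Theorem~\ref{thm:oracle} applies, and we conclude as in part (i). \qed

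\section{Conclusion}

With ordinary smooth covariates and dependent Gaussian errors, the difficulty of
nonparametric regression is governed by the cost~\eqref{eq:cost}. The logarithmic
rate of the classical theory holds when an error cannot be interpolated from the
others. When it can, the rate depends on how many large coefficients the
interpolation needs.

Several questions remain open. Our bounds do not give the exponent in the
polynomial regime, and the lower bound excludes $d=1$ with $s\le1$. The
minimization that defines $\Lambda_i$ is not convex. We make no claim about
computation for general $B$, although the filters in Corollary~\ref{cor:stat}(ii)
and (iii) are explicit. We have not tried to optimize the condition $m\ge n^4$ or the
power of $\log m$ in Theorem~\ref{thm:high}.

\appendix

\section{Proof of Lemma~\ref{lem:tail}}

Write $F=F_i$ and $\E e^{-F/4}=e^{-L}$. We construct a nonrandom filter of cost at
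most $\log(1+T^2)+CL$, where in this proof $C$ depends only on $\beta$.

Fix $\beta'=(1+\beta)/2$. For a vector $k=(k_j)_{j\ne i}$ of nonnegative integers,
put $|k|=\sum k_j$ and
\[
\mathcal A_k=\{2\omega_j\le2^{-k_j}\text{ for every $j$ with }k_j\ge1\},\qquad
z(k)=2^{\beta'|k|}\,\E\big(e^{-F/4}1_{\mathcal A_k}\big).
\]
Since $\PP(\mathcal A_k)\le2^{-\beta|k|}$, we have $z(k)\to0$ as $|k|\to\infty$. Let $k$
maximize $z$, so that $z(k)\ge z(0)=e^{-L}$. Let $Q$ be the probability measure with
density proportional to $e^{-F/4}1_{\mathcal A_k}$. Then
\[
\E_Qe^{F/4}=2^{\beta'|k|}\PP(\mathcal A_k)/z(k)\le2^{-(\beta-\beta')|k|}e^L .
\]
By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\tfrac14\E_QF+(\beta-\beta')|k|\log2\le L .
\end{equation}
For every integer $r\ge1$, the inequality $z(k+re_j)\le z(k)$ says that
$Q(2\omega_j\le2^{-k_j-r})\le2^{-\beta'r}$. As $\beta'>1$, summing over $r$ gives
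$\E_Q\omega_j^{-1}\le C2^{k_j}$.

Let $u$ be the unique minimizer in~\eqref{eq:F}, and put $b_j=\E_Q\omega_ju_j^2$. By the
Cauchy--Schwarz inequality, $(\E_Q|u_j|)^2\le C2^{k_j}b_j$ for $j\ne i$. So
$\bar u=\E_Qu$ is well defined, $\bar u_i=T$, and
\[
\log(1+\bar u_j^2)\le k_j\log2+Cb_j,\qquad j\ne i .
\]
By convexity, $\bar u^TB\bar u\le\E_Qu^TBu$. Adding these bounds and
using~\eqref{eq:jensen},
\[
\Lambda_i(T)\le J(\bar u)\le\log(1+T^2)+|k|\log2+C\,\E_QF\le\log(1+T^2)+CL .
\]
The lemma follows with $a_0=\min(1,1/C)$. \qed

\section{Proof of Lemma~\ref{lem:decor}}

Let $u^i$ be filters with $u^i_i=T$ and $J(u^i)\le\Lambda$. Recall that $\Lambda>1$.
Put $S_i=\{j:|u^i_j|>1\}$ and $n_j=\#\{i:j\in S_i\}$. By~\eqref{eq:basic},
$|S_i|\le3\Lambda/2$. We will cancel the coordinates on which many filters are large,
by subtracting linear combinations of the filters.

\medskip\noindent{\bf Choice of a threshold.}
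For $\tau>0$, define
\[
a_i(\tau)=\sum_{j\in S_i,\ n_j\le\tau}(u^i_j)^2\,\frac{n_j}\tau,\qquad
b_i(\tau)=\sum_{j\in S_i,\ n_j>\tau}\frac\tau{n_j}.
\]
The function $\min(\cdot,1)$ is subadditive, so we may integrate term by term:
\[
\int_0^\infty\big(\min(a_i(\tau),1)+b_i(\tau)\big)\frac{d\tau}\tau
\le\sum_{j\in S_i}\big(2+\log(u^i_j)^2\big)\le4\Lambda .
\]
Averaging over $\log\tau\in[10\Lambda,50\Lambda]$, we find $\tau$ in this range with
\[
\sum_i\big(\min(a_i(\tau),1)+b_i(\tau)\big)\le N/10 .
\]
Let $\mathcal H=\{j:n_j>\tau\}$. Then $\tau|\mathcal H|=\sum_ib_i(\tau)\le N/10$. Discard the
indices with $a_i(\tau)>1$, of which there are at most $N/10$. Let $U$ be the matrix
whose columns are the remaining filters.

\medskip\noindent{\bf Projection.}
Write $U=U_0+U_1+U_2$. Here $U_0$ keeps the rows in $\mathcal H$, $U_1$ keeps the other
entries of modulus greater than $1$, and $U_2$ keeps the rest. Then
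$\|U_2\|_F^2\le3\Lambda N/2$. By the Cauchy--Schwarz inequality in each row,
\[
\|U_1x\|_2^2\le\sum_{j\notin\mathcal H}n_j\sum_{i:\,j\in S_i}(u^i_j)^2x_i^2
=\tau\sum_ia_i(\tau)x_i^2\le\tau\|x\|_2^2 .
\]
The matrix $\Gamma=U^T(I_n+B)U$ has trace at most $Ne^\Lambda$. So at most $N/\tau$ of
its eigenvalues exceed $\tau e^\Lambda$. Let $\Pi$ project onto the span of the
corresponding eigenvectors and the rows of $U_0$. Then $\rank\Pi\le2N/\tau$. The
matrix $V_0=U-U\Pi$ satisfies
\begin{equation}\label{eq:V0}
\|V_0^T(I_n+B)V_0\|_2\le\tau e^\Lambda\le e^{51\Lambda}.
\end{equation}

\noindent{\bf Cost.}
Since $U_0\Pi=U_0$, we have $V_0=U_1+U_3$ with $U_3=(U_2-U_2\Pi)-U_1\Pi$, and
\[
\|U_3\|_F^2\le2\|U_2\|_F^2+2\tau\rank\Pi\le7\Lambda N .
\]
Also $\tr(V_0^TBV_0)\le\tr(U^TBU)$. Using $\log(1+(x+y)^2)\le2\log(1+x^2)+2y^2$, we see
that the total cost of the columns of $V_0$ is at most $16\Lambda N$. So at most $N/10$
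columns have cost above $160\Lambda$.

Next,
\[
\sum_i|(U\Pi)_{ii}|\le\|U\|_F\|\Pi\|_F\le N\sqrt{2e^\Lambda/\tau}\le N/10 .
\]
So at most $N/10$ columns have $|(V_0)_{ii}-T|>1$. Discard both kinds of columns. At
least $7N/10$ remain, and each has $(V_0)_{ii}\ge T/2$. Multiply each by a factor in
$(0,2]$ to make this entry equal to $T$. The costs and the bound~\eqref{eq:V0} grow by
a factor of at most $4$. \qed

\section{Proof of Lemma~\ref{lem:types}}

Put $\vartheta(x)=\log\varphi(xz)$. By (A1) and (A2),
$\vartheta(0)=\vartheta'(0)=0$, and $\vartheta''$ and $\vartheta'''$ are bounded by $C$ on
$[-1,1]$. Thus
\[
r(x):=\vartheta(x)/x^2=\int_0^1(1-y)\vartheta''(xy)\,dy
\]
satisfies $|r|+|r'|\le C$ on $[-1,1]$. Together with (A2), this gives
$|\varphi(xz)|\ge(1+x^2)^{-C}$ for all $x$, and hence the first claim. For $|x|\ge1$ we
also have $|\vartheta'(x)|\le C|x|^\alpha$.

Let $C_2$ be a large constant and $K=\lceil C_2\Lambda\rceil$. We define the class of $v$
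by two records.

\medskip\noindent{\bf Small entries.}
For $|x|\le1$, let $G_v(x)=\sum_{-1\le v_j\le x}v_j^2\le2\Lambda$. Record
$\lfloor C_2G_v(l/K)\rfloor$ for $l=-K,\dots,K$. This is a nondecreasing sequence in
$\{0,\dots,2K\}$, so there are at most $2^{4K+1}$ records.

Suppose $v$ and $v'$ have the same record. Then $|G_v-G_{v'}|\le1/C_2$ on the grid.
Between two grid points, the difference is at most $1/C_2$ plus the increment of
$G_v$ there. Hence $\int_{-1}^1|G_v-G_{v'}|\le4/C_2$. Since
\[
\sum_{|v_j|\le1}\vartheta(v_j)=r(1)G_v(1)-\int_{-1}^1r'(x)G_v(x)\,dx ,
\]
the small entries of $v$ and $v'$ contribute a difference of at most $C/C_2$.

\medskip\noindent{\bf Large entries.}
Record the multiset of pairs $(\operatorname{sign}v_j,\lfloor K|v_j|^{\alpha+1}\rfloor)$
over the at most $2\Lambda$ entries with $|v_j|>1$. On each half-line $\pm x\ge1$,
$\vartheta$ is a $C$-Lipschitz function of $|x|^{\alpha+1}$. So equal records give a
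difference of at most $C\Lambda/K\le C/C_2$.

To count these records, give the pair $(\pm,l)$, $l\ge K$, the weight
$p_l=\frac12(K/l)^2$. Give a multiset the product of the weights of its elements. The
entry $v_j$ has weight at least $(1+v_j^2)^{-\alpha-2}$. So every record has weight at
least $e^{-(\alpha+2)\Lambda}$. The total weight of all finite multisets is
\[
\prod_{l\ge K}(1-p_l)^{-2}\le\exp\Big(4\sum_{l\ge K}p_l\Big)\le e^{4K}.
\]
There are thus at most $e^{4K+(\alpha+2)\Lambda}$ records. Taking $C_2$ large completes
the proof. \qed

\section{Proof of Lemma~\ref{lem:conc}}

Let $S$ be an integrable function of independent variables $\eta_j$, and let $S^{(j)}$
be obtained by replacing $\eta_j$ with an independent copy $\eta'_j$. Theorem 2
of~\cite{BBLM05} and Jensen's inequality give, for $q\ge2$ and an absolute constant $C$,
\begin{equation}\label{eq:bblm}
\|S-\E S\|_{L_q}\le C\sqrt q\,\Big\|\Big(\sum_j|S-S^{(j)}|^2\Big)^{1/2}\Big\|_{L_q}.
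\end{equation}

Now let $S$ be as in the lemma. Put $a=\|K\|_2/\sqrt N$ and $b=\|K\|_F/\sqrt N$. Since
$|S|\le1$, we may assume $ab\le1$. Let $K_j$ be the block of $k$ columns acting on
$\eta_j$, and put $\lambda_j=\|K_j\|_F/\sqrt N$. Let $g_j$ be the Euclidean norm of the
gradient of $S$ with respect to $\eta_j$. Then
\[
\sum_j\lambda_j^2=b^2,\qquad\lambda_j^2\le ka^2,\qquad g_j\le\lambda_j,\qquad
\sum_jg_j^2\le a^2 .
\]
With $\Delta_j=\|\eta_j-\eta'_j\|_2$, Taylor's formula gives
$|S-S^{(j)}|\le g_j\Delta_j+\frac12\lambda_j^2\Delta_j^2$. Put
$R^2=\sum_j\lambda_j^2\Delta_j^4$. By the Cauchy--Schwarz inequality,
\[
\sum_j|S-S^{(j)}|^2\le2\sum_jg_j\lambda_j\Delta_j^2+\sum_j\lambda_j^4\Delta_j^4
\le2aR+ka^2R^2 .
\]
By Minkowski's inequality, $\|R\|_{L_q}\le Cbq^4$. So~\eqref{eq:bblm} gives
\[
\|S-\E S\|_{L_q}\le C\sqrt q\,\big(q^2\sqrt{ab}+q^4ab\big)\le Cq^5\sqrt{ab},
\]
which is the claim. \qed

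\begin{thebibliography}{99}

\bibitem{ALWZ21} Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021). Improved bounds
for the sunflower lemma. \emph{Ann. of Math.} \textbf{194} 795--815.

\bibitem{Bel03} Belomestny, D. (2003). Rates of convergence for constrained
deconvolution problem. arXiv:math/0306237.

\bibitem{BBLM05} Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment
inequalities for functions of independent random variables. \emph{Ann. Probab.}
\textbf{33} 514--560.

\bibitem{CH88} Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for
deconvolving a density. \emph{J. Amer. Statist. Assoc.} \textbf{83} 1184--1186.

\bibitem{CRSC06} Carroll, R. J., Ruppert, D., Stefanski, L. A. and Crainiceanu, C. M.
(2006). \emph{Measurement Error in Nonlinear Models}, 2nd ed. Chapman \& Hall.

\bibitem{CDT08} Comte, F., Dedecker, J. and Taupin, M.-L. (2006). Adaptive density
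deconvolution with dependent inputs. arXiv:math/0606166.

\bibitem{DM07} Delaigle, A. and Meister, A. (2007). Nonparametric regression estimation
in the heteroscedastic errors-in-variables problem. \emph{J. Amer. Statist. Assoc.}
\textbf{102} 1416--1426.

\bibitem{DFH15} Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A.
(2015). Preserving statistical validity in adaptive data analysis. In \emph{Proc. 47th
ACM Symposium on Theory of Computing}.

\bibitem{Fan91} Fan, J. (1991). On the optimal rates of convergence for nonparametric
deconvolution problems. \emph{Ann. Statist.} \textbf{19} 1257--1272.

\bibitem{FT93} Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in
variables. \emph{Ann. Statist.} \textbf{21} 1900--1925.

\bibitem{GPV08} Gentry, C., Peikert, C. and Vaikuntanathan, V. (2008). Trapdoors for hard
lattices and new cryptographic constructions. In \emph{Proc. 40th ACM Symposium on
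Theory of Computing}.

\bibitem{HZ26} Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian
sequence model. arXiv:2607.03596.

\bibitem{Koo98} Koosis, P. (1998). \emph{Introduction to $H_p$ Spaces}, 2nd ed. Cambridge
University Press.

\bibitem{KG23} Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian
sequence model. arXiv:2312.09356.

\bibitem{Kot67} Kotlarski, I. (1967). On characterizing the gamma and the normal
distribution. \emph{Pacific J. Math.} \textbf{20} 69--76.

\bibitem{Kulik08} Kulik, R. (2008). Nonparametric deconvolution problem for dependent
sequences. \emph{Electron. J. Stat.} \textbf{2} 722--740.

\bibitem{LV98} Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement
error model using multiple indicators. \emph{J. Multivariate Anal.} \textbf{65} 139--165.

\bibitem{Masry91} Masry, E. (1991). Multivariate probability density deconvolution for
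stationary random processes. \emph{IEEE Trans. Inform. Theory} \textbf{37} 1105--1115.

\bibitem{Naz94} Nazarov, F. L. (1994). Local estimates for exponential polynomials and
their applications to inequalities of the uncertainty principle type. \emph{St.
Petersburg Math. J.} \textbf{5} 663--717.

\bibitem{QCC26} Qiu, J., Chen, H. and Chen, S. X. (2026). Errors-in-variables regression
for dependent data with estimated error covariance matrix: To prewhiten or not?
arXiv:2601.01351.

\bibitem{RZ17} Rudelson, M. and Zhou, S. (2017). Errors-in-variables models with
dependent measurements. \emph{Electron. J. Stat.} \textbf{11} 1699--1797.
arXiv:1611.04701.

\bibitem{Sch04} Schennach, S. M. (2004). Nonparametric regression in the presence of
measurement error. \emph{Econometric Theory} \textbf{20} 1046--1093.

\bibitem{SS18} Sun, L. and Stephens, M. (2018). Solving the empirical Bayes normal means
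problem with correlated noise. arXiv:1812.07488.

\end{thebibliography}

\end{document}
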